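# Minimum File Size of Secretive Coded Caching at the MN PDA Points, under Local Delivery or Separate Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to the Maddah-Ali–Niesen placement delivery array (MN PDA), the secretive coded caching scheme of Meel and Rajan serves $K$ users from $N$ files with memory $Nt/(K-t)+1$ and rate $K/(t+1)$. It splits each file into $\binom{K-1}{t}$ sub-files over a large field. We show that, for $K\ge3$ and $1\le t\le K-1$, the smallest file size that attains these parameters is exactly $\binom{K-1}{t}$ bits in two classes of nonlinear schemes. In the first class the caches may code across files arbitrarily and may use $o(N)$ extra memory as $N\to\infty$. The broadcast must depend only on the requested files, a bounded number of random bits attached to each, and $o(N)$ common bits. In the second class $N\ge K$, each file is cached separately, and the broadcast is arbitrary. A scheme that uses only XORs meets the bound. Without secrecy, the minimum in the same two classes is $\binom Kt$ bits.

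## I. Introduction

In coded caching [1], a server fills $K$ caches before the demands are known and then serves all users with one broadcast. The secretive version of Ravindrakumar et al. [2] also requires that no user learn anything about the files it did not request. Fang, Liu and Kang determined the end-points of the secretive memory-rate tradeoff [3], saved memory by encoding differences of files [4], and found the exact tradeoff for three users [5]. These works study the tradeoff with the file size left free.

Lower bounds on the file size have mainly concerned uncoded placement. Yan et al. [6] showed that a regular PDA with the multicast gain of [1] needs $\binom Kt$ rows. Shangguan et al. [7] and Cheng et al. [8] gave further bounds for PDAs. These arguments count sub-files, so they do not apply when a cache holds arbitrary functions of the library. In distributed storage, Alrabiah and Guruswami [9] proved an exponential sub-packetization bound for linear MSR codes. We know of no earlier exponential bound in coded caching that allows nonlinear coded placement.

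### A. The Meel–Rajan Scheme

Meel and Rajan [10] convert a $(K,F,Z,S)$ PDA into a secretive scheme with memory $NZ/(F-Z)+1$ and rate $S/(F-Z)$. A Cauchy matrix encodes the $F-Z$ sub-files of each file, together with random symbols, into $F$ shares. The shares are placed and delivered according to the PDA, and each transmission is masked by a key. The MN PDA gives the points of [2]:
$$M=\frac{Nt}{K-t}+1,\qquad R=\frac{K}{t+1}.\tag{1}$$

*The file size problem:* It is observed in [10] that secrecy lowers the subpacketization from $F$ to $F-Z$. However, each sub-file has at least $1+\log_2F$ bits. This leaves two questions. Is the large field needed? Can other secret sharing schemes, coding across files, or nonlinear delivery attain (1) with much shorter files?

### B. Contributions

- Under either local delivery or separate placement (Definitions 1 and 2), a scheme that attains (1) has a file size divisible by $\binom{K-1}{t}$. Under local delivery the placement is unrestricted, and the result holds for large libraries even with $o(N)$ extra memory.
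- We attain (1) with files of exactly $\binom{K-1}{t}$ bits.
- In the same two classes, the corresponding minimum without secrecy is $\binom Kt$ bits. The gap of $Z$ observed in [10] is therefore the true gap at these points.

Sections II and III give the preliminaries and the model, and Section IV states the results. Section V describes the scheme, and Section VI proves the lower bound. Section VII compares file sizes, and Section VIII concludes.

## II. Background and Preliminaries

All random variables take finitely many values, logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### A. The MN PDA

The rows of the MN PDA [6] are the $t$-subsets $\mathcal T$ of $[K]$. Entry $(\mathcal T,k)$ is a star if $k\in\mathcal T$, and is labelled $\mathcal T\cup\{k\}$ otherwise. Thus
$$F=\binom Kt,\qquad Z=\binom{K-1}{t-1},\qquad S=\binom K{t+1},\qquad F-Z=\binom{K-1}{t}.$$

### B. The Pinning Lemma

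The following lemma is due to Montanari [11] and to Raghavendra and Tan [12]. We include a proof of the form that we use.

**Lemma 1.** Fix $K$ and a finite set $\Xi$. There are positive numbers $\epsilon_N\to0$ with the following property. Let $\xi_1,\dots,\xi_N$ take values in $\Xi$, and let $E_1,\dots,E_K$ be arbitrary random variables. Then there is a set $\mathcal J\subseteq[N]$ with $|\mathcal J|\le\sqrt N$ such that, for independent uniform indices $n_1,\dots,n_K$ and every $k$, the law of $(\xi_{n_1},\dots,\xi_{n_K})$ given $(E_k,\xi_{\mathcal J})$ is on average within total variation distance $\epsilon_N$ of the product of its marginals.

*Proof.* Draw independent uniform indices $m_1,m_2,\dots$ and put
$$h_i=\sum_k\mathbb E\,H(\xi_{m_{i+1}}\mid E_k,\xi_{m_1},\dots,\xi_{m_i}).$$
This sequence is nonincreasing and bounded, so $h_i-h_{i+K}=O(N^{-1/2})$ for some $i\le\sqrt N$. Condition on $E_k$ and the first $i$ samples. The mean divergence of the next $K$ samples from the product of their marginals, summed over $k$, is $\sum_{l=0}^{K-1}(h_i-h_{i+l})=O(N^{-1/2})$. Fix $m_1,\dots,m_i$ so that this bound still holds, and apply Pinsker's inequality. ∎

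## III. System Model

The files $W_1,\dots,W_N$ are independent and uniform on $\{0,1\}^B$. The server has random variables $V_0,V_1,\dots,V_N$, independent of each other and of the files. We regard $V_n$ as the randomness used to encode file $n$, and write $Y_n=(W_n,V_n)$.

The cache $Z_k$ of user $k$ and the broadcast $X_{\mathbf d}$ for demand $\mathbf d\in[N]^K$ are functions of $(V_0,Y_1,\dots,Y_N)$. They take at most $2^{MB}$ and $2^{RB}$ values, respectively. For all $k$ and $\mathbf d$ we require
$$H(W_{d_k}\mid Z_k,X_{\mathbf d})=0,\tag{2}$$
$$I(W_{[N]\setminus d_k};Z_k,X_{\mathbf d})=0.\tag{3}$$
For $N\ge2$ these imply (see also [5, Lemma 3])
$$I(W_{[N]};Z_k)=0.\tag{4}$$
Indeed, $d_k=2$ gives $I(W_1;Z_k)=0$. With $d_k=1$, (2) and (3) give $I(W_{[N]\setminus1};Z_k\mid W_1)=0$. Our lower bound uses secrecy only through (4).

**Definition 1 (Local delivery).** A scheme has $(r,\kappa)$-local delivery if $V_1,\dots,V_N$ have at most $r$ bits each, and there is a random variable $T$ of at most $\kappa$ bits such that every $X_{\mathbf d}$ is a function of $(Y_{d_1},\dots,Y_{d_K},T)$. The variable $T$ may depend on the whole library and all the randomness, but not on $\mathbf d$. The placement is arbitrary.

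**Definition 2 (Separate placement).** A scheme has separate placement if $Z_k=(Z_{k,0},Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,0}$ is a function of $V_0$ and $Z_{k,n}$ is a function of $Y_n$ for $n\ge1$. The delivery is arbitrary.

Neither definition assumes linearity. The schemes of [10] satisfy both, with $T$ equal to the keys. The scheme of [4] codes across files. With its demand-hiding vectors set to zero, it has local delivery, with $T$ equal to the keys and the reference file.

## IV. Main Result

Throughout this section, $K\ge3$ and $1\le t\le K-1$.

**Theorem 1.** Fix the file size $B$.

(a) Fix $r$. Suppose that there is a sequence of secretive schemes with $N\to\infty$, with $(r,o(N))$-local delivery, and with
$$R\le\frac K{t+1},\qquad M\le\frac{t}{K-t}N+o(N).$$
Then $\binom{K-1}{t}$ divides $B$.

(b) Suppose that a secretive scheme with $N\ge K$ has separate placement, $R\le K/(t+1)$, and
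$$\sum_{n=1}^NH(Z_{k,n})\le\frac{t}{K-t}NB\quad\text{for all }k.$$
Then $\binom{K-1}{t}$ divides $B$, however large the keys $Z_{k,0}$ are.

(c) If $\binom{K-1}{t}$ divides $B$, then (1) is attained for every $N$ by a scheme that satisfies the hypotheses of both (a) and (b), apart from their conditions on $N$.

Part (c) is proved in Section V, and parts (a) and (b) in Section VI.

**Corollary 1.** Fix $r$ and $B<\binom{K-1}{t}$. There is $\eta>0$ such that, for all large $N$, every secretive scheme with $(r,\eta N)$-local delivery and $R\le K/(t+1)$ has
$$M\ge\Big(\frac t{K-t}+\eta\Big)N.$$

*Proof.* Otherwise, letting $\eta\to0$ produces a sequence that contradicts Theorem 1(a). ∎

**Theorem 2.** Drop the secrecy condition (3). In Theorem 1(a) and (b), replace $K/(t+1)$ by $(K-t)/(t+1)$, and replace $t/(K-t)$ by $t/K$. Then, in either case, $\binom Kt$ divides $B$.

The scheme of [1] meets this bound. Theorem 2 is proved together with Theorem 1.

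## V. Proposed Scheme

We take $B=\binom{K-1}{t}$. Multiples of this size follow by running independent copies. The only change from [10] is that the Cauchy matrix is replaced by the coboundary map of a simplex. A related parity identity among multicast messages is used in [13].

### A. Coded Caching Procedure

For a binary vector $y$ indexed by the $s$-subsets of $[K]$, define
$$(\delta y)_{\mathcal A}=\bigoplus_{i\in\mathcal A}y_{\mathcal A\setminus i},\qquad|\mathcal A|=s+1.$$
Then $\delta\delta y=0$, since every term appears twice.

*1) File encoding:* Index the bits of $W_n$ by the $t$-subsets of $[K-1]$. The $Z$ shares $S^n_{\mathcal T}$ with $K\in\mathcal T$ are fresh random bits, and they form $V_n$. The other shares are
$$S^n_{\mathcal T}=W_{n,\mathcal T}\oplus\bigoplus_{i\in\mathcal T}S^n_{(\mathcal T\cup K)\setminus i},\qquad K\notin\mathcal T.$$
Thus $S^n$ is uniform on $\{0,1\}^F$, and $W_{n,\mathcal T}=(\delta S^n)_{\mathcal T\cup K}$.

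*2) Placement phase:* Draw a key bit $T_{\mathcal A}$ for each $(t+1)$-subset $\mathcal A$. User $k$ stores all shares $S^n_{\mathcal T}$ with $k\in\mathcal T$ and all keys $T_{\mathcal A}$ with $k\in\mathcal A$.

*3) Delivery phase:* For each $\mathcal A$, the server sends
$$T_{\mathcal A}\oplus\bigoplus_{k\in\mathcal A}S^{d_k}_{\mathcal A\setminus k}.$$

A cache has $NZ+B$ bits and the broadcast has $\binom K{t+1}$ bits, which gives (1).

### B. Proof of Correctness

If $k\in\mathcal A$, user $k$ knows every term of transmission $\mathcal A$ except $S^{d_k}_{\mathcal A\setminus k}$. It therefore obtains all of $S^{d_k}$, and applies $\delta$ to get its file.

### C. Proof of Secrecy

Let $y$ be a share vector that vanishes on all sets containing $k$ and decodes to the zero file. Then $(\delta y)_{\mathcal A}=0$ whenever $K\in\mathcal A$. For $K\notin\mathcal A$, the identity $(\delta\delta y)_{\mathcal A\cup K}=0$ gives $(\delta y)_{\mathcal A}=0$ as well. Hence $y_{\mathcal T}=(\delta y)_{\mathcal T\cup k}=0$ for all $\mathcal T\not\ni k$, so $y=0$.

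It follows that, for fixed cached shares, the $B$ remaining shares map bijectively to the file. So the cached shares of $W_n$ are independent of $W_n$.

The view of user $k$ is a function of $Y_{d_k}$, its cached shares of the other files, its keys, and the transmissions with $k\notin\mathcal A$. The last two are uniform and independent of $(Y_1,\dots,Y_N)$. Since the $Y_n$ are independent, (3) holds.

**Example 1.** Let $K=4$ and $t=2$. A file has three bits $w_{12},w_{13},w_{23}$. With random bits $v_1,v_2,v_3$, the shares are $S_{i4}=v_i$ and $S_{ij}=w_{ij}\oplus v_i\oplus v_j$ for $i<j\le3$. User 1 stores $v_1$, $w_{12}\oplus v_1\oplus v_2$ and $w_{13}\oplus v_1\oplus v_3$, which are uniform for every file. The scheme has $M=N+1$ and $R=4/3$.

## VI. Proof of the Lower Bound

We first study a reduced model with $K$ files and noisy, separate caches. We show that conditioning on one cache turns an extremal system into an extremal system with one user fewer. Repeating this isolates a piece of the file whose entropy must be the logarithm of an integer. We then reduce both classes of schemes to this model.

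### A. Reduced Systems

**Definition 3.** A *$K$-system* consists of random variables $U$, $Y_n$, $W_n$ and $Z_{k,n}$ for $k,n\in[K]$, and $X_\pi$ for each permutation $\pi$ of $[K]$. Write $Z_k=(Z_{k,n})_{n}$ and $G_n=(Y_n,Z_{1,n},\dots,Z_{K,n})$. We require the following.

1. Given $U$, the tuples $G_1,\dots,G_K$ are independent. Given $(U,Y_n)$, the variables $Z_{1,n},\dots,Z_{K,n}$ are independent.
2. $W_n$ is a function of $(U,Y_n)$, and $X_\pi$ is a function of $(U,Y_{[K]})$.
3. $W_{\pi(k)}$ is a function of $(U,Z_k,X_\pi)$.

The system has *parameters* $(\lambda,\nu,\rho)$ if, on average over $k$, $n$ and $\pi$,
$$H(W_n\mid U,Z_{k,n})\ge\lambda,\qquad I(Y_n;Z_{k,n}\mid U)\le\nu,\qquad H(X_\pi\mid U)\le\rho.\tag{5}$$
It has *type* $(t,u)$ if it has parameters
$$\lambda=\binom{K-1}{t}u,\qquad\nu=\binom{K-1}{t-1}u,\qquad\rho=\binom K{t+1}u.$$

**Theorem 3.** Let $K\ge3$ and $1\le t\le K-1$. If a $K$-system with constant $U$ has type $(t,u)$, then $2^u$ is an integer.

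As in [14], we symmetrize. Apply independent uniformly random permutations to the labels of the users and of the files, and append these permutations to $U$. All entropies conditioned on $U$ then become invariant under relabelling, and (5) holds for each $k,n,\pi$. We call such a system *symmetric*.

Put $\sigma=\rho-\lambda$. In a symmetric system, if $\pi(k)=n$, then
$$H(X_\pi\mid U,Z_k,Y_n)\le H(X_\pi\mid U,Z_k)-H(W_n\mid U,Z_k)\le\sigma.\tag{6}$$

### B. An Inequality from Shifted Demands

Consider a symmetric system, and let $P,Q\ge1$ satisfy $P+Q-1\le K$. Take any permutations $\pi_0,\dots,\pi_{Q-1}$ with
$$\pi_q(p+q)=p\quad\text{for all }p\in[P].\tag{7}$$
Write $X_q=X_{\pi_q}$, $X_{<q}=(X_0,\dots,X_{q-1})$ and $C_p=(U,Y_{p+1},\dots,Y_K)$. Define
$$e(p,q)=H(X_{<q}\mid C_p),\qquad g(p,q)=H(X_{<q}\mid C_p,Z_{p+q}).$$
Both vanish when $p=0$ or $q=0$.

**Lemma 2.** The parameters satisfy
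$$PQ\lambda\le Q\rho+\binom P2\nu+\binom Q2\sigma.\tag{8}$$

The case $Q=1$ is a successive-decoding bound of the kind used in [15].

*Proof.* Fix $p\in[P]$ and $0\le q<Q$, and put $k=p+q$. Conditioning on $Z_k$ gives
$$e(p,q+1)-e(p,q)\ge H(X_{<q+1}\mid C_p,Z_k)-g(p,q).$$
User $k$ decodes $W_p$ from $X_q$, so
$$H(X_{<q+1}\mid C_p,Z_k)-g(p-1,q+1)=I(X_{<q+1};Y_p\mid C_p,Z_k)\ge H(W_p\mid C_p,Z_k)\ge\lambda.$$
Hence
$$e(p,q+1)-e(p,q)\ge\lambda+g(p-1,q+1)-g(p,q).\tag{9}$$
Sum (9) over $p$ and $q$. The $e$ terms telescope in $q$, and the $g$ terms telescope along the lines on which $p+q$ is constant. This leaves
$$PQ\lambda\le e(P,Q)+\sum_{p=1}^{P-1}\big[e(p,Q)-g(p,Q)\big]+\sum_{q=1}^{Q-1}g(P,q).$$
The three kinds of terms satisfy
$$e(P,Q)\le Q\rho,\qquad e(p,Q)-g(p,Q)\le p\nu,\qquad g(P,q)\le q\sigma.\tag{10}$$
The first bound is subadditivity. For the second, the difference equals $I(X_{<Q};Z_{p+Q}\mid C_p)$, which is at most $I(Y_{[p]};Z_{p+Q}\mid C_p)\le p\nu$. For the third, (7) shows that user $P+q$ requests a file outside $[P]$ in each of $X_0,\dots,X_{q-1}$, so (6) applies. Substituting (10) proves (8). ∎

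For a system of type $(t,u)$, take $P=K-t$ and $Q=t+1$. Then
$$P\nu=t\lambda,\qquad Q\sigma=(P-1)\lambda,\tag{11}$$
and both sides of (8) equal $PQ\lambda$. *Thus every inequality in (9) and (10) is an equality, for every choice of permutations satisfying (7).*

### C. Removing One User

From a symmetric $K$-system, form the *derived system* as follows. Replace $U$ by $U'=(U,G_K,Z_K)$, keep the users and files in $[K-1]$, and keep the permutations that fix $K$. The result is a symmetric $(K-1)$-system.

**Lemma 3.** If $K\ge t+2$ and a symmetric $K$-system has type $(t,u)$, then its derived system also has type $(t,u)$.

*Proof.* Put $j=K-1$, $P=K-t$, $Q=t+1$ and $\nu'=I(Y_1;Z_{j,1}\mid U,Z_{K,1})$. It suffices to prove
$$\nu'\le\frac{t\lambda}{K-1}=\binom{K-2}{t-1}u.\tag{12}$$
Indeed, (12) gives $H(W_n\mid U',Z_{j,n})\ge\lambda-\nu'\ge\binom{K-2}{t}u$. Also, (6) gives $H(X_\pi\mid U')\le\sigma=\binom{K-1}{t+1}u$.

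For $0\le q<t$, let $\pi_q$ fix $K$ and map each $k\in[K-1]$ to $k-q$ modulo $K-1$. Let $\pi_t$ be any permutation satisfying (7).

*Step 1: Consequences of equality.* Since $e(P,Q)=Q\rho$, every increment $e(P,q+1)-e(P,q)$ equals $\rho$. In particular,
$$H(X_{<t-1}\mid C_P)=(t-1)\rho.\tag{13}$$
We also have $g(P,t)=t\sigma$. Equality in (9) at $(p,q)=(P,t)$ then gives
$$H(X_{<t+1}\mid C_{P-1},Z_K)=g(P-1,t+1)=(t+1)\sigma.$$
In $X_t$, user $K$ requests file $P$, and $Y_P$ is part of $C_{P-1}$. By (6),
$$H(X_{<t}\mid C_{P-1},Z_K)\ge t\sigma.\tag{14}$$

*Step 2: A concave sequence.* For $0\le b\le t$, define
$$\Gamma(b)=H(X_{<b}\mid C_{K-1-b},Z_j,Z_K).$$
Put $\xi_q=(X_q,Y_{K-1-q})$ and $D=(U,Y_K,Z_j,Z_K)$. The variables $Y_1,\dots,Y_{K-1}$ are independent given $D$, and have equal conditional entropies. Therefore
$$\Gamma(b)=H(\xi_0,\dots,\xi_{b-1}\mid D)-b\,H(Y_1\mid D).$$
Shifting the file labels in $[K-1]$ cyclically by $-1$ preserves $D$ and sends $\xi_q$ to $\xi_{q+1}$. By symmetry,
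$$H(\xi_b\mid\xi_0,\dots,\xi_{b-1},D)\le H(\xi_b\mid\xi_1,\dots,\xi_{b-1},D)=H(\xi_{b-1}\mid\xi_0,\dots,\xi_{b-2},D).$$
So $\Gamma$ is concave, and $\Gamma(0)=0$. By (14),
$$\Gamma(t)\ge t\sigma-I(Y_{[P-1]};Z_j\mid C_{P-1},Z_K)=t\sigma-(P-1)\nu'.$$
Concavity now gives
$$\Gamma(t-1)\ge(t-1)\sigma-\frac{t-1}{t}(P-1)\nu'.\tag{15}$$

*Step 3: The overlap of two caches.* Write $\mathbf X=X_{<t-1}$. In these transmissions, users $j$ and $K$ request only files outside $[P]$. By (6), both $H(\mathbf X\mid C_P,Z_j)$ and $H(\mathbf X\mid C_P,Z_K)$ are at most $(t-1)\sigma$. Together with (13), this gives $I(\mathbf X;Z_j\mid C_P)\ge(t-1)\lambda$.

Since $\mathbf X$ is a function of $(C_P,Y_{[P]})$,
$$P\nu'=I(Y_{[P]};Z_j\mid C_P,Z_K)=I(\mathbf X;Z_j\mid C_P,Z_K)+I(Y_{[P]};Z_j\mid C_P,\mathbf X,Z_K).$$
The first term on the right is at most $(t-1)\sigma-\Gamma(t-1)$. The caches $Z_j$ and $Z_K$ are independent given $(U,Y_{[K]})$, so the second term is at most
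$$I(Y_{[P]};Z_j\mid C_P,\mathbf X)=I(Y_{[P]};Z_j\mid C_P)-I(\mathbf X;Z_j\mid C_P)\le P\nu-(t-1)\lambda=\lambda.$$
The last equality uses (11). With (15), we obtain
$$P\nu'\le\lambda+\frac{t-1}{t}(P-1)\nu'.$$
Since $tP-(t-1)(P-1)=K-1$, this is (12). ∎

### D. Proof of Theorem 3

Symmetrize the system and apply Lemma 3 a total of $K-t-1$ times. The result is a $(t+1)$-system with $\lambda=\rho=u$. We translate this back to the original system, in which $U$ is constant.

Take a permutation $\pi$, a set $\mathcal C$ of $K-t-1$ users, and a user $k\notin\mathcal C$. Put $n=\pi(k)$ and $E=(G_{\pi(\mathcal C)},Z_{\mathcal C})$. Decodability gives
$$H(X_\pi\mid E)\ge H(X_\pi\mid E,Z_k)\ge H(W_n\mid E,Z_k).\tag{16}$$
Averaged over $\pi$, $\mathcal C$ and $k$, the left side is at most $u$ and the right side is at least $u$. Hence both averages equal $u$, and (16) is an equality for every choice.

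Equality means that $X_\pi$ is independent of $Z_k$ given $E$, and that $X_\pi$ and $W_n$ determine each other given $(E,Z_k)$.

For a set $\mathcal T$ of $K-t$ users, let $p_{\mathcal T,n}$ be the conditional probability of the realized value of $W_n$ given the realized values of $(Z_{i,n})_{i\in\mathcal T}$. This is a random variable determined by $G_n$. Evaluating at the realized values, we have almost surely
$$\Pr(X_\pi\mid E)=\Pr(X_\pi\mid E,Z_k)=\Pr(W_n\mid E,Z_k)=p_{\mathcal C\cup k,\,n}.$$

The left side does not depend on $k$. Take distinct users $k,k'\notin\mathcal C$ and distinct files $n,n'$, and choose $\pi$ with $\pi(k)=n$ and $\pi(k')=n'$. Then
$$p_{\mathcal C\cup k,\,n}=p_{\mathcal C\cup k',\,n'}\quad\text{almost surely}.$$
The two sides are independent, so they equal the same constant.

Since $K\ge3$, comparison with a third file shows that the constant $p_{\mathcal T,n}$ does not depend on $n$. Any two sets $\mathcal T$ are connected by exchanging one user at a time, so it does not depend on $\mathcal T$ either. Call it $p$.

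Each of these conditional laws is therefore uniform on exactly $1/p$ values, and $u=\log(1/p)$. Thus $2^u$ is an integer. ∎

### E. Separate Placement

Set $u=B/\binom{K-1}{t}$ for Theorem 1, and $u=B/\binom Kt$ for Theorem 2. In either case, it suffices to construct a $K$-system of type $(t,u)$ with constant $U$. Theorem 3 then makes $2^u$ an integer. A positive integer power of this integer equals $2^B$, so $u$ is an integer, as required.

The hypotheses give $RB\le\rho$. They also allow $\nu$ bits of cache per file, where $\nu=\binom{K-1}{t-1}u$. We need $\lambda=B$ in Theorem 1 and $\lambda=B-\nu$ in Theorem 2.

Under separate placement, keep the $K$ files with the smallest values of $\sum_kH(Z_{k,n})$. Fix $V_0$ and all other $Y_n$ at values of positive probability. Decoding has zero error, so it still succeeds, and we obtain a $K$-system.

The average of $I(Y_n;Z_{k,n})=H(Z_{k,n})$ is at most $\nu$. With secrecy, (4) gives $H(W_n\mid Z_{k,n})=B$. Without secrecy, $H(W_n\mid Z_{k,n})\ge B-H(Z_{k,n})$. This proves Theorem 1(b) and the corresponding part of Theorem 2.

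### F. Local Delivery

Now each cache is an arbitrary function of the library and the randomness, with $H(Z_k)\le N\nu+o(N)$. We replace it by short lists of candidate values, one list per file. We regard every $Y_n$ as taking values in $\mathcal Y=\{0,1\}^{B+r}$, and every broadcast as taking values in a fixed set of at most $2^\rho$ elements. Let $\mathbf n=(n_1,\dots,n_K)$ consist of independent uniform file indices.

*Step 1: Lists.* Apply Lemma 1 with $\xi_n=Y_n$ and $E_k=(Z_k,T)$, and put $U_1=(T,Y_{\mathcal J})$. Let $\gamma=\epsilon_N^{1/(2K)}$, and define
$$\Lambda_{k,n}=\{y\in\mathcal Y:\Pr(Y_n=y\mid Z_k,U_1)\ge\gamma\}.$$
Then $\Pr(Y_n\notin\Lambda_{k,n})\le\gamma|\mathcal Y|=o(1)$.

By Markov's inequality, with probability $1-o(1)$ the law of $(Y_{n_i})_i$ given $(Z_k,U_1)$ is at distance less than $\gamma^K$ from the product of its marginals. In that event, every point of the box $\prod_i\Lambda_{k,n_i}$ has positive conditional probability.

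Given $\mathbf n$ and $T$, let $\phi_\pi$ be the map on $\mathcal Y^K$ that sends $(Y_{n_i})_i$ to the broadcast for the demand $d_k=n_{\pi(k)}$. Extend it arbitrarily to points of probability zero. Call a box *$k$-decodable* if, for every $\pi$, the value of $\phi_\pi$ on the box determines the file part of coordinate $\pi(k)$.

By (2), a box all of whose points have positive probability given $(Z_k,U_1)$ is $k$-decodable. So $\prod_i\Lambda_{k,n_i}$ is $k$-decodable with probability $1-o(1)$.

*Step 2: Making the lists independent.* Apply Lemma 1 again, with $\xi_n=(\Lambda_{1,n},\dots,\Lambda_{K,n})$ and all $E_k=U_1$. Let $U_2$ consist of $U_1$ and the newly pinned lists. Then $H(U_2)=o(N)$.

For each value of $(\mathbf n,U_2)$, define new variables as follows. Independently for each $i\in[K]$, draw $Y'_i$ from the law of $Y_{n_i}$ given $U_2$, and let $W'_i$ be its file part. Then, independently for each $k$, draw $\Lambda'_{k,i}$ from the law of $\Lambda_{k,n_i}$ given $U_2$ and $Y_{n_i}=Y'_i$. This resampling is in the spirit of the copy construction of Zhang and Yeung [16].

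Each pair $(Y'_i,\Lambda'_{k,i})$ has the conditional law of $(Y_{n_i},\Lambda_{k,n_i})$. By Lemma 1, the law of $(\Lambda'_{k,i})_i$ is on average within $o(1)$ of that of $(\Lambda_{k,n_i})_i$.

Say that a *failure* occurs if $Y'_i\notin\Lambda'_{k,i}$ for some $k,i$, or if $\prod_i\Lambda'_{k,i}$ is not $k$-decodable for some $k$. By Step 1, the failure probability has mean $o(1)$ over $(\mathbf n,U_2)$.

The list $\Lambda_{k,n}$ is a function of $(Z_k,U_2)$, and the $Y_n$ are independent. Hence
$$\mathbb E\,I(Y'_i;\Lambda'_{k,i})\le\frac1N\sum_nI(Y_n;Z_k,U_2)\le\frac{H(Z_k,U_2)}{N}\le\nu+o(1).\tag{17}$$
With secrecy, (4) also gives
$$\mathbb E\big[B-H(W'_i\mid\Lambda'_{k,i})\big]\le\frac{I(W_{[N]};Z_k,U_2)}{N}\le\frac{H(U_2)}{N}=o(1).\tag{18}$$

*Step 3: Passing to the limit.* The failure probability and the quantities averaged in (17) and (18) are nonnegative. By Markov's inequality, with probability $1-o(1)$ the failure probability and all the deficiencies in (18) are $o(1)$. Within this event, choose a value of $(\mathbf n,U_2)$ for which the average of $I(Y'_i;\Lambda'_{k,i})$ over $k$ and $i$ is at most $\nu+o(1)$.

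All alphabets are independent of $N$. We may therefore pass to a subsequence on which the maps $\phi_\pi$ are constant and the joint laws converge. The limit retains the independence properties of Step 2, and its failure probability is zero.

Set $Z_{k,i}=\Lambda'_{k,i}$ and $X_\pi=\phi_\pi(Y'_1,\dots,Y'_K)$ in the limit. This is a $K$-system with constant $U$. By continuity of entropy, it has parameters $(B,\nu,\rho)$. This proves Theorem 1(a).

Without secrecy, replace (18) by $\mathbb E[B-H(W'_i)]\le H(U_2)/N=o(1)$. In the limit, $H(W'_i\mid\Lambda'_{k,i})\ge B-I(Y'_i;\Lambda'_{k,i})$. The parameters are then $(B-\nu,\nu,\rho)$, which completes the proof of Theorem 2. ∎

## VII. Performance Comparison

Table I compares the minimum file sizes in the two classes with the size $(F-Z)\lceil1+\log F\rceil$ required by the Cauchy encoding of [10]. Measured in bits, that encoding needs longer files than the non-secretive scheme in every row. The binary encoding removes this penalty.

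**Table I. File size in bits for the MN PDA with $t=K/2$**

| $K$ | Secretive rate | Encoding of [10] | Minimum with secrecy | Minimum without secrecy |
|---|---|---|---|---|
| 4 | 4/3 | 12 | 3 | 6 |
| 6 | 3/2 | 60 | 10 | 20 |
| 10 | 5/3 | 1,134 | 126 | 252 |
| 20 | 20/11 | 1,755,182 | 92,378 | 184,756 |

**Remark 1.** One-bit shares do not suffice for every PDA, by the classical Hamming bound. Suppose that $F-Z=2$ and that every pair of rows is the non-star pair of some column, as in Example 1 of [10]. Encode a $2\ell$-bit file, by any randomized map, into $F$ shares of $\ell$ bits. Assume that the shares determine the file and that each user's shares are independent of it.

Fix a possible share vector and any two coordinates. All $2^{2\ell}$ ways of filling these coordinates must be possible and must decode to distinct files. Hence the vector and its neighbours at Hamming distance one decode to distinct files. This gives $1+F(2^\ell-1)\le2^{2\ell}$, that is, $2^\ell\ge F-1$. For these PDAs, the share alphabet of [10] is optimal up to a constant factor.

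## VIII. Conclusion

At the points given by the MN PDA, the subpacketization $F-Z$ of [10] is the exact minimum file size in bits, under local delivery or separate placement. The Cauchy field can be removed, but nonlinear coding gives no further saving in either class.

The lower bound does not cover schemes that violate both Definitions 1 and 2, or points between the corners. The constant $\eta$ in Corollary 1 comes from a compactness argument and is not explicit. Its dependence on the file size remains open.
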